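# A dichotomy for eventually periodic relaxations of linear systems having a binary solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a set $D$ of real numbers containing 0 and 1. This paper studies the task of either solving $Ax=b$ with all variables in $D$ or deciding correctly that there is no 0,1-solution. For closed, eventually periodic $D$, the task is strongly polynomial if $D$ contains $[0,1]$, or all but a bounded part of a set $\lambda[0,1]+q\mathbb Z$ with $q>0$ and $\lambda\in1+q\mathbb Z$. Otherwise it is NP-hard. Eventually periodic, locally finite unions of intervals are classified as well. For fixed $\omega>0$, a deterministic relaxation method solves the analogous task of avoiding given gaps of total length $W$ inside $[\omega,1-\omega]$, in time $2^{O(W)}$ times a polynomial.

## 1 Introduction

Given a system $Ax=b$ that has a binary solution, Chubanov's algorithm [12] finds a solution in $[0,1]^n$ in strongly polynomial time. This paper asks which other sets $D$ can take the place of $[0,1]$. General linear programming is now known to be strongly polynomial (a result of OpenAI; see Li, Tang and Fang [18]), but that does not settle the question for nonconvex $D$.

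We answer it for all closed sets which are periodic, with a common period, far to the right and far to the left. Apart from $[0,1]$, the sets that matter are the *combs* $\lambda[0,1]+q\mathbb Z$ with $\lambda\in1+q\mathbb Z$. If $D$ contains $[0,1]$, or all but a bounded part of a comb, there is a strongly polynomial algorithm. Every other case is NP-hard.

For example, the comb $[0,\frac15]+\frac45\mathbb Z$ is tractable, although it contains neither $[0,1]$ nor $\mathbb Z$. The half-line $[0,\infty)$ becomes NP-hard when any open subinterval of $(0,1)$ is removed. We also classify the eventually periodic, locally finite unions of intervals, closed or not. These include all sets definable in mixed real-integer linear arithmetic (see Weispfenning [23]).

Without the promise of a binary solution, Bodirsky, Jonsson and von Oertzen [7] proved that linear programming becomes NP-hard when a semialgebraic constraint that is not essentially convex is added. With the promise, the theorem of Austrin, Guruswami and Håstad [5] gives hardness for systems of inequalities over $[0,1]$ with a gap around $\frac12$. Larrauri and Živný [17] classified promise equations over finite monoids and groups. Our algorithm combines a linear program with a Diophantine system, an idea taken from work on promise constraint satisfaction [8, 10]. The main new point is the converse: for the sets considered here, and unless P = NP, this combination accounts for every tractable case.

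The closest earlier work is by Brakensiek and Guruswami [9]. For a finite union of intervals $D\subseteq[0,1]$ of measure $1-w$, their random walk solves the task in time $(1+w)^n$ times a polynomial. It generalizes Schöning's satisfiability algorithm, which Moser and Scheder [19] derandomized. For linear systems, no deterministic bound with base tending to 1 seems to be known. We prove one for gaps which stay a fixed distance from 0 and 1. It is polynomial when the gaps have total length $O(\log n)$. The base is larger than that of [9], but the exponent is optimal up to a constant factor under the exponential time hypothesis.

Section 2 defines the task and treats the tractable sets. Section 3 studies vectors whose subset sums all lie in $D$. Section 4 derives the dichotomy and a version for compact sets in higher dimensions. Section 5 deals with short gaps.

## 2 Sets of permitted values

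Throughout, $A$ is an integer $m\times n$ matrix and $b$ is an integer vector. The set $D\subseteq\mathbb R$ contains 0 and 1 and is not part of the input. Its closure is $\overline D$.

### 2.1 Task

The *task for $D$* is as follows:

Given $A$ and $b$, either find $x\in D^n$ with $Ax=b$, or decide correctly that $Ax=b$ has no 0,1-solution.

If there is a solution in $D^n$ but none in $\{0,1\}^n$, both answers are allowed.

### 2.2 Tame sets and combs

We call $D$ *eventually periodic* if there are $p>0$ and $p$-periodic sets $D_+$ and $D_-$ such that $D$ agrees with $D_+$ on a right half-line and with $D_-$ on a left half-line. Bounded sets have this property.

We call $D$ *tame* if it is eventually periodic and is either closed or a locally finite union of intervals. A point counts as an interval. For tame $D$, every bounded part of $\overline D\setminus D$ is finite.

For $q>0$ and $\lambda\in1+q\mathbb Z$, the set
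$$C(q,\lambda)=\{\theta\lambda+qz \mid 0\le\theta\le1,\ z\in\mathbb Z\}$$
is a *comb*. The classification uses three conditions:

(I) $[0,1]\subseteq\overline D$.

(II) $C(q,\lambda)\setminus\overline D$ is bounded for some comb with $\lambda\ne0$.

(III) There are $s\in\{-1,0,1\}$ and $\eta>0$ such that $z+st\operatorname{sign}z\in D$ for all $t\in(0,\eta)$ and all integers $z$ of sufficiently large absolute value.

**Remark.** *For closed $D$, condition (III) says that $\mathbb Z\setminus D$ is bounded. Every comb with $\lambda=0$ contains $\mathbb Z=C(1,0)$. Hence a closed set satisfies (II) or (III) exactly when it contains all but a bounded part of a comb.*

**Proposition 2.1** *Let $D$ be tame.*

*1) Under (I), the set $F=[0,1]\setminus D$ is finite.*

*2) Under (II), the comb can be chosen with $q/p$ rational. There are then a finite set $F$ and a number $M$ such that $x\in D$ whenever $|x|\ge M$ and $x\in\theta\lambda+q\mathbb Z$ for some $\theta\in[0,1]\setminus F$.*

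**Proof.** 1) The set $F$ is a bounded part of $\overline D\setminus D$.

2) If $q/p$ is irrational, the large positive multiples of $q$ are dense modulo $p$, and so are the large negative ones. Then $\overline{D_+}=\overline{D_-}=\mathbb R$, and we can use $C(p,1)$ instead.

Far from the origin, $\overline D\setminus D$ lies in $X+p\mathbb Z$ for a finite set $X$. Let $F$ consist of all $\theta\in[0,1]$ with $\theta\lambda\in X+p\mathbb Z+q\mathbb Z$. It is finite because $p\mathbb Z+q\mathbb Z$ is discrete and $\lambda\ne0$. ∎

### 2.3 Algorithm for the tractable sets

We use the decomposition of Frank and Tardos [14]. Given a rational vector $w$ with $n+1$ components, it writes $w$, in strongly polynomial time, as a linear combination of at most $n+1$ integer vectors of size polynomial in $n$. Every integer vector of $\ell_1$-norm at most $n+1$ which is orthogonal to $w$ is orthogonal to all of them.

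Apply this to each row of $(A|-b)$ and take the resulting vectors as new equations. The new system has the same 0,1-solutions, and each of its real solutions solves the original system. Its size is polynomial in $m$ and $n$, so any polynomial algorithm applied to it is strongly polynomial.

Suppose that $D$ is tame and satisfies one of (I)–(III). Take $F$ from Proposition 2.1, or $F=\emptyset$ in case (III). In case (II) write $\lambda=1+kq$.

**Algorithm 2.1** COMB ALGORITHM

**Step 1.** Replace the system as above. Let $P=\{x\mid Ax=b,\ \mathbf 0\le x\le\mathbf 1\}$. If $P$ is empty, return "NO."

**Step 2.** Minimize and maximize each variable over $P$. If a variable has a constant value other than 0 and 1, return "NO." Substitute the values of the constant variables, and return them if no variable remains. From now on $Ax=b$ and $P$ refer to the remaining variables.

**Step 3.** Find an integer vector $v$ with $Av=\mathbf 0$ and no zero component. Find $y\in P$ with no component in $F$. In case (I) return $y$.

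**Step 4.** Find an integer solution $z$ of $Ax=b$. If there is none, return "NO."

**Step 5.** In case (II) return $x=\lambda y-kqz+qTv$. In case (III) return $x=z+(T+st)v$, where $t$ is rational and $0<t\|v\|_\infty<\eta$. Here $T$ is a sufficiently large integer.

In case (II) the output has the form $y+qy'$ with rational vectors $y$ and $y'$. If $q$ is irrational, we return these two vectors.

**Lemma 2.1** *If $D$ is tame and satisfies (I), (II) or (III), the* COMB ALGORITHM *solves the task for $D$ in strongly polynomial time.*

**Proof.** A 0,1-solution lies in $P$ and gives an integer solution at step 4. Thus all negative answers are correct.

For each remaining variable $x_j$, the difference of its two optimal points is a kernel vector with nonzero $j$-th component. Add these vectors one at a time, with multipliers in $\{1,\dots,n+1\}$ chosen so that no component cancels. Clearing denominators gives $v$.

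The average $\bar y$ of the optimal points has all components in $(0,1)$. Hence $\bar y+\tau v\in P$ for small $\tau$. At most $n|F|$ values of $\tau$ put a component in $F$, so $y$ is found by trial. Step 4 is polynomial by Kannan and Bachem [16].

Both vectors at step 5 satisfy $Ax=b$. In case (II), $x_j\in y_j\lambda+q\mathbb Z$, and $|x_j|\ge M$ when $T\ge|k|\|z\|_\infty+(M+|\lambda|)/q$. So $x_j\in D$. In case (III), the integer $z_j+Tv_j$ has the sign of $v_j$ and absolute value at least $T-\|z\|_\infty$. So again $x_j\in D$. ∎

## 3 Subset sums

### 3.1 Admissible vectors

For $a\in\mathbb R^k$ and a set $S$ of indices, write $a(S)=\sum_{i\in S}a_i$. We call $a$ *admissible* if its components sum to 1 and $a(S)\in D$ for every $S$. The dimension $k$ is arbitrary. Define
$$\nu_0(t)=|t|,\qquad \nu_h(t)=\operatorname{dist}\left(t,\tfrac ph\mathbb Z\right)\quad(h=1,2,\dots),\qquad N_h(a)=\sum_i\nu_h(a_i).$$
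Every $\nu_h$ is subadditive.

**Proposition 3.1** *For $a,c\in\mathbb R^k$ and $\xi\in[0,1]^k$ there is a set $S$ with $a(S)\ge a^T\xi$ and $|c(S)-c^T\xi|\le\max_i|c_i|$.*

**Proof.** Maximize $a^Tx$ over $x\in[0,1]^k$ with $c^Tx=c^T\xi$. An optimal vertex has at most one fractional component. Round it so that $a^Tx$ does not decrease. ∎

### 3.2 Large components

For the sets not covered by Lemma 2.1, every admissible vector has a large component with respect to some $\nu_h$ for which it can have only a few.

**Lemma 3.1** *Let $D$ be tame and satisfy none of (I)–(III). Then there is a positive integer $H$ such that, for every admissible $a$, some $h\in\{0,\dots,H\}$ satisfies*
$$N_h(a)\le H\qquad\text{and}\qquad\max_i\nu_h(a_i)\ge1/H.$$

**Proof.** Suppose not, and choose a counterexample $a$ for each $H=1,2,\dots$ We suppress the index of this sequence. All limits are taken along it or along subsequences.

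Regard real numbers also as points of the circle $\mathbb T=\mathbb R/p\mathbb Z$, and fix a countable base of open arcs. Consider the quantities $N_h$ and, for each basic arc, the number of components in that arc. By a diagonal argument we may assume that each of these quantities is bounded or tends to infinity. The choice of the sequence gives
$$N_h\text{ bounded}\quad\Longrightarrow\quad\max_i\nu_h(a_i)\to0.\tag{3.1}$$

**Step 1: $N_0\to\infty$.** Otherwise $\max_i|a_i|\to0$. The partial sums of $a$ lie in $D$ and go from 0 to 1 in steps tending to zero. This gives (I).

**Step 2: a group of translations.** Call $g\in\mathbb T$ *frequent* if the number of components in each basic arc containing $g$ tends to infinity. Let $G$ be the closed subgroup generated by the frequent points.

For $\sigma=\pm1$, call $t\in\mathbb T$ *$\sigma$-reached* if, along some subsequence, there are sets $S$ with
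$$a(S)\to t\ \text{ in }\mathbb T,\qquad\liminf\ \sigma a(S)/N_0>0.$$
Let $R_\sigma$ be the closure of the set of these points. Since $a(S)\in D$ and $\sigma a(S)\to\infty$, we have $R_\sigma\subseteq\overline{D_\sigma}$ modulo $p$. The set $S_\sigma=\{i\mid\sigma a_i>0\}$ satisfies $\sigma a(S_\sigma)=(N_0+\sigma)/2$, so $R_\sigma$ is nonempty. We claim that
$$R_\sigma+G=R_\sigma.\tag{3.2}$$

To *switch* an index means to add it to $S$ or remove it from $S$. Let $t$ be $\sigma$-reached by sets $S$, and let $g$ be frequent. There are index sets $J$ with $|J|\to\infty$ on which $a_i\to g$ uniformly in $\mathbb T$. After shrinking them and passing to a subsequence, either all of them lie in $S$ or all are disjoint from $S$.

For fixed $j$, switch the $j$ indices of $J$ with the least $|a_i|$. This changes $a(S)$ by at most $jN_0/|J|=o(N_0)$. Hence either all $t+jg$ or all $t-jg$, $j\ge0$, are $\sigma$-reached. In a compact group the nonnegative multiples of $g$ come arbitrarily close to $-g$. Thus $t\pm g\in R_\sigma$, and (3.2) follows.

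If $R_+=R_-=\mathbb T$, then (II) holds with $C(p,1)$. Therefore $G\ne\mathbb T$, and so $G=q\mathbb Z/p\mathbb Z$ with $q=p/h$ for some integer $h\ge1$. Choose $c_i$ with
$$a_i-c_i\in q\mathbb Z,\qquad|c_i|=\nu_h(a_i),$$
and put $B=\sum_i|c_i|=N_h$.

**Step 3: $B$ is bounded.** Suppose $B\to\infty$ and fix $\varepsilon>0$. The points of $\mathbb T$ at distance at least $\varepsilon$ from $G$ form a compact set without frequent points. So only boundedly many indices have $|c_i|\ge\varepsilon$, and the sum of $|c_i|$ over the others tends to infinity.

Switching an index changes $c(S_\sigma)$ by $\pm c_i$. Among the indices with $|c_i|<\varepsilon$ we can therefore form a growing number of disjoint groups such that, within each group, all changes have the same sign and their absolute values add up to at least $q$. One group has $\sum|a_i|=o(N_0)$.

Switch its indices one at a time. The subset sum goes around $\mathbb R/q\mathbb Z$ in steps shorter than $\varepsilon$, while $\sigma a(S)\ge N_0/2-o(N_0)$. By (3.2), every point of $\mathbb T$ is within $\varepsilon$ of $R_\sigma$. Since $\varepsilon$ and $\sigma$ were arbitrary, $R_+=R_-=\mathbb T$, which we have excluded.

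**Step 4: a comb.** Now $\max_i|c_i|\to0$ by (3.1). The number $\lambda=\sum_ic_i$ is bounded and lies in $1+q\mathbb Z$, so we may assume it is constant. Fix $\theta\in[0,1]$ and $\kappa\in(0,1)$. Let $\mathbf 1_S$ denote the incidence vector of $S$, and put
$$\xi=(1-\kappa)\theta\mathbf 1+\kappa\mathbf 1_{S_\sigma}.$$
Then $\sigma a^T\xi\ge\kappa N_0/2-1$ and $|c^T\xi-\theta\lambda|\le2\kappa B$. Proposition 3.1, applied to $\sigma a$ and $c$, yields a $\sigma$-reached point within $2\kappa\sup B$ of $\theta\lambda+G$.

Let $\kappa\to0$ and use (3.2). We obtain $\theta\lambda+G\subseteq R_\sigma$ for all $\theta$ and both signs. Hence $C(q,\lambda)\setminus\overline D$ is bounded. As (II) fails, $\lambda=0$ and $\mathbb Z\subseteq q\mathbb Z$. For closed $D$ this gives (III), a contradiction.

**Step 5: sets which are not closed.** Let $D$ be a locally finite union of intervals. Choose $\eta>0$ such that, for $z\in q\mathbb Z$ with $|z|$ large, each of $(z-\eta,z)$ and $(z,z+\eta)$ is contained in $D$ or disjoint from it. We may assume that $B$ converges, and that it is always zero or always positive. Put $\hat c=\mathbf 0$ in the first case and $\hat c=c/B$ in the second.

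There are sets $S$ with $|a(S)|\ge N_0/8$ and, if $B>0$, with $|\hat c(S)|\ge1/8$. To see this, divide the indices into four classes by the signs of $a_i$ and $c_i$. Some class $Q$ has $|a(Q)|\ge N_0/4$. If $B>0$, some class $Q'$ has $|\hat c(Q')|\ge1/4$. One of $Q$, $Q'$ and $Q\cup Q'$ is suitable. We may assume that $a(S)$ has a constant sign $\sigma$.

If $\lim B>0$, replace $S$ by the set which Proposition 3.1 gives for $\sigma a$, $c$ and $\xi=\kappa\mathbf 1_S$, where $0<\kappa<\min\{1,\eta/\lim B\}$. In all cases we obtain a subsequence along which

- $\sigma a(S)/N_0$ has a positive limit;
- $\hat c(S)\to\tau$, where $|\tau|\lim B<\eta$, and $\tau\ne0$ unless $B$ is always zero;
- $a(S)-c(S)$ is a constant element of $G$ modulo $p$.

Repeat the switching argument of step 2, now choosing the indices with the least $|a_i|/N_0+|\hat c_i|$. Both limits are preserved. Since $G$ is finite and generated by the frequent points, every element of $G$ can be obtained in the third item.

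Thus every residue class of $q\mathbb Z$ modulo $p$ contains numbers $z$, with $\sigma z$ arbitrarily large, such that $z+c(S)\in D$. Here $|c(S)|<\eta$ and $\operatorname{sign}c(S)=\operatorname{sign}\tau$. By periodicity and the choice of $\eta$,
$$z+t\operatorname{sign}\tau\in D\qquad\text{for }0<t<\eta\text{ and all }z\in q\mathbb Z\text{ with }\sigma z\text{ large}.$$
The complement of $S$ has the sum $(1-z)-c(S)$, and $1\in q\mathbb Z$. So the same statement holds with $-\sigma$ and $-\tau$. This is (III) with $s=\sigma\operatorname{sign}\tau$, a contradiction. ∎

## 4 Dichotomy

### 4.1 Construction of the system

An instance of *label cover* consists of a bipartite multigraph with sides $U$ and $V$, a finite alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labelling of the vertices satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$.

We use the following consequence of the PCP theorem [4] and parallel repetition [22]. For every $\varepsilon>0$ there is an alphabet for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where every labelling satisfies less than a fraction $\varepsilon$ of them.

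The layered construction below goes back to Dinur, Guruswami, Khot and Regev [13]. Its use with short lists along chains follows Brandts, Wrochna and Živný [11].

Take $H$ from Lemma 3.1 and put
$$K=2H^2(H+1),\qquad\ell=K+1,\qquad\varepsilon=\frac1{\ell K^2},\qquad\Omega=\Sigma^\ell.$$
The *nodes* are the elements of $V^t\times U^{\ell-t}$ for $t=0,\dots,\ell$. A sequence of edges $e_r=(u_r,v_r)$, $r=1,\dots,\ell$, defines a *chain* of nodes
$$w_t=(v_1,\dots,v_t,u_{t+1},\dots,u_\ell),\qquad t=0,\dots,\ell.$$
Let $\pi_t:\Omega\to\Omega$ apply $\pi_{e_t}$ to the $t$-th coordinate and leave the others unchanged.

There is a variable $x_{w,S}$ for each node $w$ and each $S\subseteq\Omega$. The equations are
$$x_{w,\Omega}=1,\qquad x_{w,S}=\sum_{i\in S}x_{w,\{i\}},\qquad x_{w_t,\{j\}}=x_{w_{t-1},\pi_t^{-1}(j)}.\tag{4.1}$$
The last family ranges over all chains, all $t\ge1$ and all $j\in\Omega$. The system has polynomial size and coefficients $0,\pm1$.

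**Lemma 4.1** *If all edges can be satisfied, then (4.1) has a 0,1-solution. If (4.1) has a solution with all variables in $D$, then some labelling satisfies at least a fraction $\varepsilon$ of the edges.*

**Proof.** A satisfying labelling gives each node a label in $\Omega$. Set $x_{w,S}=1$ if this label lies in $S$, and $x_{w,S}=0$ otherwise. This solves (4.1).

Now take a solution with values in $D$. Each vector $a^w=(x_{w,\{i\}})_{i\in\Omega}$ is admissible. Define the list
$$L(w)=\left\{i\ \middle|\ N_h(a^w)\le H\text{ and }\nu_h(a^w_i)\ge\tfrac1{2H}\text{ for some }h\le H\right\}.$$
It has at most $K$ elements and is nonempty by Lemma 3.1.

Consider a chain. Each vector $a^{w_t}$ arises from $a^{w_{t-1}}$ by adding up the components in each fibre of $\pi_t$. By subadditivity, no $N_h$ increases along the chain.

Call $t$ *bad* if $\pi_t(L(w_{t-1}))$ is disjoint from $L(w_t)$. For bad $t$, Lemma 3.1 gives $h\le H$ and $i$ with $N_h(a^{w_{t-1}})\le H$ and $\nu_h(a_i^{w_{t-1}})\ge1/H$. Since $N_h(a^{w_t})\le H$ and $\pi_t(i)\notin L(w_t)$, we have $\nu_h(a^{w_t}_{\pi_t(i)})<1/(2H)$. So $N_h$ drops by more than $1/(2H)$, from a value at most $H$.

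This happens at most $2H^2$ times for each $h$. Hence at most $K<\ell$ values of $t$ are bad in each chain. Consequently some $t$ is not bad for at least a fraction $1/\ell$ of the edge sequences.

Label all nodes independently and uniformly from their lists. For a random edge sequence, $\pi_t$ maps the label of $w_{t-1}$ to that of $w_t$ with probability at least $1/(\ell K^2)=\varepsilon$. Fix the labels and the edges $e_r$, $r\ne t$, so that the probability over $e_t$ is still at least $\varepsilon$.

Now $w_{t-1}$ depends only on $u_t$, and $w_t$ only on $v_t$. The $t$-th coordinates of their labels give the required labelling of $U$ and $V$. ∎

### 4.2 Classification

**Theorem 4.1** *Let $D\subseteq\mathbb R$ contain 0 and 1, be eventually periodic, and be closed or a locally finite union of intervals.*

*1) If (I), (II) or (III) holds, the task for $D$ is solvable in strongly polynomial time.*

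*2) Otherwise it is NP-hard to distinguish systems having a 0,1-solution from systems having no solution in $D^n$, even if all coefficients are $0,\pm1$. In particular, the task is NP-hard.*

*For closed $D$, case 1 occurs exactly when $D$ contains $[0,1]$ or all but a bounded part of a comb.*

**Proof.** Part 1 is Lemma 2.1. Part 2 follows from Lemma 4.1 and the hardness of label cover, since an algorithm for the task must answer the two kinds of systems differently. The last statement is the remark in Subsection 2.2. ∎

Thus, unless P = NP, the interval in Chubanov's theorem is the smallest compact set for which the task is polynomial. This extends to other discrete promises.

**Corollary 4.1** *Let $E\subseteq\mathbb Q^d$ be finite and nonempty, and let $D\subseteq\mathbb R^d$ be a compact set containing $E$. Consider rational linear equations in the coordinates of $n$ vectors from $\mathbb R^d$. The task of finding a solution in $D^n$, or deciding that there is none in $E^n$, is polynomial if $\operatorname{conv}E\subseteq D$ and NP-hard otherwise.*

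**Proof.** The first case is linear programming. In the second case $|E|\ge2$. Call $a$ admissible if its components sum to 1 and $\sum_ia_if(i)\in D$ for every map $f$ from the indices to $E$. Maps with two values show that the subset sums of admissible vectors are uniformly bounded. So $N_0$ is bounded.

Choose a convex combination $\sum_{e\in E}\theta_ee$ outside $D$. Cut the sequence $a_1,a_2,\dots$ where its partial sums first reach the partial sums of the $\theta_e$, letting the last block run to the end. The block sums are within $2\max_i|a_i|$ of the $\theta_e$. As $D$ is closed, $\max_i|a_i|$ is bounded away from zero. The conclusion of Lemma 3.1 therefore holds with $h=0$.

Map the affine space (4.1) to the vectors $\sum_ia_i^wf(i)$, for all nodes $w$ and all $f:\Omega\to E$. Equations for the image can be computed in polynomial time. A satisfying labelling gives a point of the image with all vectors in $E$. A point with all vectors in $D$ comes from admissible vectors $a^w$, and the proof of Lemma 4.1 applies using $\nu_0$ alone. ∎

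**Remark.** *Hardness passes to subsets of $D$, but we do not classify sets which are not tame. Some are tractable, for instance the dyadic numbers in $[0,1]$ (see Abdi, Cornuéjols, Guenin and Tunçel [1]).*

## 5 Relaxation method for short gaps

By Theorem 4.1, removing a fixed gap from $[0,1]$ makes the task NP-hard. We now let the gaps be part of the input.

Let $P\subseteq[0,1]^n$ be a polytope given by rational linear constraints. For $i=1,\dots,N$ we are given an index $j(i)$ and rational numbers with $\omega\le\alpha_i<\beta_i\le1-\omega$, where $1/\omega$ is a positive integer. A point *avoids the gaps* if $x_{j(i)}\notin(\alpha_i,\beta_i)$ for all $i$. The running time will depend on
$$\Lambda=\prod_{i=1}^N\frac{\beta_i(1-\alpha_i)}{\alpha_i(1-\beta_i)}=\exp\left(\sum_{i=1}^N\int_{\alpha_i}^{\beta_i}\frac{dt}{t(1-t)}\right).\tag{5.1}$$

Like the method of [12], ours is a relaxation method [2, 20] driven by induced inequalities. The number of steps of such a method does not depend on the dimension, which allows us to run it in dimension $2^N$.

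We use the fixed-increment form analysed by Novikoff [21] and handle vectors only through scalar products, as in [3]. The function $Z^*$ below plays the part of the potential in [9]. Climbing to a local maximum over sign patterns is an idea of Bang [6].

### 5.1 Lifted space

Put $\Delta=\omega/(4N)$ and $\gamma=2\Delta^2$. Let $\alpha_i'=\alpha_i-\Delta$. By bisection, find a rational $\rho_i\in(0,1)$ of polynomial size such that the number $\beta_i'$ defined by
$$\rho_i^2=\frac{\alpha_i'(1-\beta_i')}{\beta_i'(1-\alpha_i')}$$
lies in $[\beta_i+\Delta,\beta_i+2\Delta]$. The integrand in (5.1) is at most $4/\omega$ on $[\omega/2,1-\omega/2]$. Hence
$$\Lambda':=\prod_i\rho_i^{-2}\le e^3\Lambda.$$

A *pattern* is a vector $\sigma\in\{0,1\}^N$, and $\sigma^i$ is $\sigma$ with its $i$-th entry changed. For each $i$ take two unit vectors in the plane with scalar product $\rho_i$. Their tensor products are unit vectors $\varphi(\sigma)$ with
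$$\langle\varphi(\sigma),\varphi(\tau)\rangle=\prod_{i:\,\sigma_i\ne\tau_i}\rho_i.\tag{5.2}$$
Put
$$g_i=\frac{\rho_i\beta_i'}{\alpha_i'},\qquad\Phi(\sigma)=\varphi(\sigma)\prod_i\frac{g_i^{\sigma_i}}{\max\{1,g_i\}}.$$
Then $\|\Phi(\sigma)\|\le1$. Let $\bar\sigma$ be the pattern with $\bar\sigma_i=1$ exactly when $g_i>1$. It satisfies $\Phi(\bar\sigma)=\varphi(\bar\sigma)$.

Suppose that $P$ contains a 0,1-point $x^*$. Put $\sigma_i^*=x^*_{j(i)}$ and $Z^*(\sigma)=\langle\varphi(\sigma^*),\Phi(\sigma)\rangle$. This function is positive, and
$$Z^*(\bar\sigma)\ge\prod_i\rho_i=1/\sqrt{\Lambda'}.\tag{5.3}$$

### 5.2 Induced inequalities

A pattern selects a side of each gap. Let $P(\sigma)$ be the set of $x\in P$ with $v_i(x)\le0$ for all $i$, where
$$v_i(x)=x_{j(i)}-\alpha_i\ \text{ if }\sigma_i=0,\qquad v_i(x)=\beta_i-x_{j(i)}\ \text{ if }\sigma_i=1.$$
Every point of $P(\sigma)$ avoids the gaps.

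**Proposition 5.1** *Let $P\ne\emptyset$ and $P(\sigma)=\emptyset$. In polynomial time one can find nonnegative integer multiples $\mu_i$ of $\gamma/N$ with $\sum_i\mu_i\le1+\gamma$ such that, for every 0,1-point $x^*$ of $P$,*
$$\sum_i\mu_iZ^*(\sigma^i)\ge(1+4\gamma)Z^*(\sigma).\tag{5.4}$$

**Proof.** Changing $\sigma_i$ from 0 to 1 multiplies $Z^*$ by $g_i\rho_i=(1-\beta_i')/(1-\alpha_i')$ if $\sigma_i^*=0$, and by $g_i/\rho_i=\beta_i'/\alpha_i'$ if $\sigma_i^*=1$. The reverse change multiplies it by the reciprocals. Therefore
$$\frac{Z^*(\sigma^i)}{Z^*(\sigma)}=\begin{cases}1+r_i(\sigma_i^*-\alpha_i'),\quad r_i=\dfrac{\beta_i'-\alpha_i'}{\alpha_i'(1-\alpha_i')},&\text{if }\sigma_i=0,\\[2ex]1+r_i(\beta_i'-\sigma_i^*),\quad r_i=\dfrac{\beta_i'-\alpha_i'}{\beta_i'(1-\beta_i')},&\text{if }\sigma_i=1.\end{cases}$$
In both cases $r_i\ge4(\beta_i'-\alpha_i')\ge8\Delta$. So the ratio is at least
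$$1+r_i(v_i(x^*)+\Delta)\ge1+4\gamma+r_iv_i(x^*).$$

Since $P(\sigma)$ is empty, $\min_{x\in P}\max_ir_iv_i(x)>0$. Linear programming duality gives, in polynomial time, numbers $\mu_i\ge0$ with sum 1 such that $\sum_i\mu_ir_iv_i(x)\ge0$ on $P$. They satisfy (5.4). Round them up to multiples of $\gamma/N$. This preserves (5.4) because $Z^*$ is positive. ∎

### 5.3 Algorithm and running time

For a vector $u$ of the lifted space, write $Z_u(\sigma)=\langle u,\Phi(\sigma)\rangle$.

**Algorithm 5.1** LIFTED RELAXATION

**Input:** $P$ and the gaps.

**Output:** A point of $P$ avoiding the gaps, or the decision that $P$ has no 0,1-point.

**1.** If $P=\emptyset$, return "NO." Set $u:=\mathbf 0$ and $T:=\lfloor9\Lambda'/\gamma^2\rfloor+1$.

**2.** If $Z_u(\bar\sigma)\le1$, set $f:=\Phi(\bar\sigma)$ and go to step 5.

**3.** Set $\sigma:=\bar\sigma$. While $Z_u(\sigma^i)>(1+\gamma)Z_u(\sigma)$ for some $i$, set $\sigma:=\sigma^i$.

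**4.** If $P(\sigma)\ne\emptyset$, return one of its points. Otherwise apply Proposition 5.1 and set
$$f:=\sum_i\mu_i\Phi(\sigma^i)-(1+4\gamma)\Phi(\sigma)+\gamma\Phi(\bar\sigma).$$

**5.** Set $u:=u+f$. After $T$ such updates, return "NO." Otherwise go to step 2.

**Theorem 5.1** *Let all gaps lie in $[\omega,1-\omega]$. The deterministic algorithm* LIFTED RELAXATION *either finds a point of $P$ avoiding the gaps or decides correctly that $P$ has no 0,1-point. Its running time is at most $\Lambda^2$ times a polynomial in the input size and $1/\omega$. If $W=\sum_i(\beta_i-\alpha_i)$, then $\Lambda^2\le e^{4W/\omega}$.*

**Proof.** We first show that each update increases $\|u\|^2$ by at most 9. For a vector $f$ from step 2, the increase is at most 3. At step 4 we have $Z_u(\sigma)\ge Z_u(\bar\sigma)>1$, and so
$$\langle u,f\rangle\le\left((1+\gamma)^2-(1+4\gamma)+\gamma\right)Z_u(\sigma)\le0.$$
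Also $\|f\|\le2+6\gamma\le3$. Hence $\|u\|\le3\sqrt T$ throughout.

Suppose that $P$ has a 0,1-point. By (5.3) and (5.4), each update increases $\langle\varphi(\sigma^*),u\rangle$ by at least $\gamma/\sqrt{\Lambda'}$. After $T$ updates the Cauchy-Schwarz inequality would give
$$T\gamma/\sqrt{\Lambda'}\le3\sqrt T,$$
contrary to the choice of $T$. So a negative answer is correct.

We store $u$ as a combination of at most $T(N+2)$ vectors $\Phi(\sigma)$, with coefficients that are multiples of $\gamma/N$. The scalar products of these vectors are computed from (5.2) and have a common denominator of polynomial size. One evaluation of $Z_u$ therefore takes time $T$ times a polynomial.

During step 3 the value $Z_u(\sigma)$ stays between 1 and $3\sqrt T$, so that step makes $O(\gamma^{-1}\log T)$ moves. The total time is $T^2$ times a polynomial, and $T=O(\Lambda N^4/\omega^4)$. The last statement follows from (5.1), because $t(1-t)\ge\omega/2$ on the gaps. ∎

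**Corollary 5.1** *Fix $\omega$. Gaps in $[\omega,1-\omega]$ of total length $O(\log n)$ can be avoided, or the absence of 0,1-points established, in deterministic polynomial time. For $\omega\le\frac14$, no deterministic algorithm solves this task for general $W$ in time $2^{o(W)}$ times a polynomial, unless the exponential time hypothesis fails.*

**Proof.** The first statement follows from Theorem 5.1. The hypothesis [15] excludes a $2^{o(n)}$ algorithm for 3-SAT with $n$ variables. Given a formula, let $P$ require the literal values in each clause to sum to at least 1. Give every variable the gap $(\frac14,\frac34)$, so that $W=n/2$.

A satisfying assignment is a 0,1-point of $P$. Conversely, at a point of $P$ avoiding the gaps, each clause has a literal of value at least $\frac13$, and hence at least $\frac34$. Rounding this point satisfies the formula. So an algorithm for the task decides 3-SAT. ∎

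**Remark.** *The algorithm uses space exponential in $W$. We have not matched the base of [9] deterministically, and gaps touching 0 or 1 are not covered.*
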